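\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Q}{\mathsf{Q}}
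\newcommand{\tV}{\widetilde V}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Sampling Well-Conditioned Log-Concave Targets with Inexact Solvers:\\
Lower Bounds, Algorithm Design, Warm-Start Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian inversion for partial differential equations, the log-posterior and
its gradient come from a numerical solver. They are neither exact nor consistent
with each other. We determine what this costs for log-concave targets on $\RR^d$
with a fixed bound on the condition number. Suppose that the gradient is accurate
to $g$ in Euclidean norm, with $g$ between a large constant and $\sqrt d$, and
that the log-density is accurate to a small constant outside a set of target
probability $d^{-10}$. We prove that the worst-case number of solver calls needed
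to reach total variation distance $1/10$ from a warm start is
\[
   g^2+(g^2d)^{1/3},
\]
up to a factor $d^{o(1)}$. With an exact solver and condition number two,
$d^{o(1)}$ calls are known to suffice.

The lower bound holds for every randomized algorithm, whether Metropolis-adjusted
or not, with any number of proposals or processors. The upper bound is attained
by a single-proposal involutive Metropolis kernel. If the log-density is accurate
everywhere, we prove the lower bound $d^{-o(1)}(g^2+gd^{1/4})$, which is sharp for
$g\ge d^{1/4}$.
\end{abstract}

{\noindent\small{\bf Keywords:} {\it Markov chain Monte Carlo (MCMC), parallel
(multiproposal) MCMC, involutive kernels, surrogate gradients, inexact oracles,
query complexity.}}

\begin{footnotesize}
\setcounter{tocdepth}{1}
\tableofcontents
\end{footnotesize}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is often the only practical way to explore a
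high-dimensional posterior distribution. In inverse problems governed by partial
differential equations, nearly all of the effort goes into calls to a numerical
solver. A sampler is therefore judged by the number of calls it needs to forget
its initial state.

Gradient-based samplers keep this number small, provided that a gradient can be
had. Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHHKM} develop an
alternative. They build a general involutive framework for parallel MCMC (pMCMC)
and derive from it gradient-free methods that evaluate a cloud of proposals at
each step. Their Stokes flow example \cite[Section 5.2.3]{GHHKM} shows why such
methods are wanted. The unknown is the shape of a domain, and every likelihood
evaluation passes through a black-box mesher. In a problem of this kind the
computed log-posterior carries a mesh-dependent error. An approximate gradient
might come from a continuous adjoint, a coarser model or a trained surrogate, but
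it will not be the gradient of the computed values.

The choice between these two approaches turns on a basic question. How much is
such a gradient worth? The usual way to use it is to let it guide a proposal and
to correct the result with a Metropolis test. It is natural to hope that clouds
of proposals, interacting chains or unadjusted methods could do far better. With
exact gradients, after all, the cost of sampling a well-conditioned target can
grow more slowly than any power of the dimension \cite{OAI}. We show that small
solver errors bring back a polynomial cost, and we find its exponent.

\subsection{Contribution overview}

We consider targets $\mu(dx)\propto e^{-V(x)}dx$ on $\RR^d$ with
$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$ for a fixed $\kappa>1$. A call at
$x$ returns $\tV(x)$ and $G(x)$, where
\begin{equation}\label{eq:solver}
   \mu\bigl(|\tV-V|>\sigma\bigr)\le d^{-10},
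   \qquad \sup_{x}|G(x)-\nabla V(x)|\le g .
\end{equation}
Let $\Q(\sigma,g)$ be the least number of calls with which some algorithm reaches
total variation distance $1/10$ from every initial law bounded by $2\mu$, for all
such targets and solvers. Our main result, Corollary~\ref{cor:sharp}, states that
for fixed $\sigma\in(0,1/100]$ and $g_0(\kappa)\le g\le\sqrt d$,
\begin{equation}\label{eq:law}
   \Q(\sigma,g)=d^{o(1)}\bigl(g^2+(g^2d)^{1/3}\bigr).
\end{equation}
A typical gradient has norm of order $\sqrt d$. In terms of the relative error
$\epsilon=g/\sqrt d$, the cost is thus $\epsilon^2d+(\epsilon d)^{2/3}$. It equals
the random walk cost $d$ at $\epsilon=1$ and the Metropolis-adjusted Langevin cost
$d^{1/2}$ at $\epsilon=d^{-1/4}$. At that point the exponent changes slope, and it
falls to $1/3$ as $\epsilon$ approaches $d^{-1/2}$.

The lower bound, Theorem~\ref{thm:lower}, assumes nothing about the algorithm. It
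also covers all $\sigma\in[1/d,1]$, with $(\sigma^2g^2d)^{1/3}$ as its second
term. The following heuristic explains it. A hidden bias of size $g$ in the
gradient displaces the target, and undoing the displacement takes about $g^2$ nats
of information. This information can only come from comparing values with
integrated gradients. Along a segment of length $r\sqrt d$ in a generic direction,
the bias produces a discrepancy $gr$. If the segment is covered by $k$ calls, the
comparison has an error $\sigma+\sqrt d\,r^2k^{-3/2}$, where the second term comes
from quadrature. Whatever $r$ is, the bias is visible only if
\begin{equation}\label{eq:heur}
   k\gtrsim(\sigma^2d/g^4)^{1/3}.
\end{equation}

The difficulty is to show that \emph{each} of the $g^2$ nats costs this much. An
algorithm may arrange its calls in a high-dimensional cloud and reuse one gradient
in many comparisons. In Section~\ref{sec:lower} we construct a random potential
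and solver for which no arrangement helps. The central estimate,
Proposition~\ref{prop:avail}, bounds the information in an arbitrary cloud of at
most $d$ points.

In Section~\ref{sec:alg} we turn to algorithm design. We give a kernel of the type
considered in \cite{GHHKM} which follows the surrogate force $G$ for a time of
about $1/g$ and then applies one Metropolis test. Theorem~\ref{thm:upper} shows
that it attains \eqref{eq:law}. The analysis uses no derivative of $V$ beyond the
second and no continuity of $\tV$ or $G$. Thus, in the regime of \eqref{eq:law},
no multiproposal or unadjusted scheme saves a power of $d$ in the worst-case total
number of calls. Corollary~\ref{cor:parallel} bounds from below the number of
processors that a gradient-free method needs in order to compete.

\subsection{Literature review}

Surrogate trajectories with a Metropolis correction are treated in involutive form
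in \cite{GHKM,Sacred}. For pMCMC, \cite{MadProps} studies the limit of many
proposals and \cite{CGMS} studies mixing of preconditioned methods. \cite{PZ24}
shows that selecting from a Gaussian random walk cloud gives only a
polylogarithmic gain on well-conditioned targets, while \cite{GZ,PZ26} obtain
polynomial parallel gains by other means. The quantitative results in these works
concern particular families of kernels.

With exact evaluations and a warm start, random walk Metropolis costs order $d$
\cite{ALPW}, the Metropolis-adjusted Langevin algorithm costs about $d^{1/2}$
\cite{CLA}, and the proximal bouncy particle sampler costs about $d^{1/4}$
\cite{CCLZ}. The preprint \cite{OAI} achieves $C_\theta d^\theta$ for every
$\theta>0$ when $I\preceq\nabla^2V\preceq2I$ and the minimizer is known. Lower
bounds for arbitrary algorithms in that setting are therefore subpolynomial; see
\cite{ZS}, and \cite{Dog} for parallel rounds. The polynomial lower bounds of
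\cite{CLA,LST} concern specific Metropolis algorithms, and that of \cite{CLW}
concerns the pathwise simulation of a diffusion.

For inexact gradients, \cite{DK} bounds the bias of unadjusted Langevin methods,
and \cite{CBL,OW} prove lower bounds for stochastic gradient oracles. Closest to
our question is the scaling analysis of \cite{NSF}, which shows how gradient
errors limit the step size of a Metropolis-adjusted Langevin algorithm with noisy
densities. It anticipates the term $g^2$ for that algorithm. We know of no earlier
bound, for arbitrary algorithms, that captures the second term of \eqref{eq:law}.

Several of our tools have known sources. The rate $k^{-3/2}$ is Bakhvalov's rate
for randomized quadrature; see \cite{Novak}. Bounding the information in adaptive
Gaussian observations by that of the best fixed design is familiar from
\cite{SKKS}. Our use of random partitions draws on \cite{CKR,LN}, and the planted
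prior is a standard device from statistical physics. The algorithm combines random
force locations \cite{SL,BRM} with partial velocity refreshment and a single test
per trajectory \cite{RDV}.

\section{An abstract framework for sampling with inexact solvers}

This section fixes the model and states the main results. Standard tools are
collected in Appendix~\ref{app:tools}, and the proofs are given in
Appendix~\ref{app:proofs}.

\subsection{Solvers and algorithms}

Fix $\kappa>1$. Let $\cV_\kappa$ be the set of $V\in C^2(\RR^d)$ with
\[
   \kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad V(0)=0,\qquad\nabla V(0)=0,
\]
and write $\mu$ for the probability measure proportional to $e^{-V}$. Constants
$c,C>0$ depend only on $\kappa$ unless a subscript indicates otherwise.

\begin{Definition}
A \emph{$(\sigma,g)$-solver} for $V$ is a pair of Borel maps $\tV:\RR^d\to\RR$ and
$G:\RR^d\to\RR^d$ satisfying \eqref{eq:solver}. It is \emph{uniform} if
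$|\tV-V|\le\sigma$ everywhere.
\end{Definition}

\begin{Definition}
An \emph{algorithm with budget $n$} receives a point $X$ and an independent random
seed. It evaluates $(\tV,G)$ at no more than $n$ points and returns a point $Y$.
Each evaluation point, and $Y$, is a measurable function of $X$, the seed and the
earlier answers. These functions may depend on $d,\kappa,\sigma,g$. The algorithm
\emph{succeeds} if
\[
   \|\operatorname{Law}(Y)-\mu\|_{\rm TV}\le1/10
\]
for every $V\in\cV_\kappa$, every $(\sigma,g)$-solver for $V$ and every initial law
$\operatorname{Law}(X)\le2\mu$. We write $\Q(\sigma,g)$ for the least budget of a
successful algorithm, and $\Q^{\rm u}(\sigma,g)$ when success is required only for
uniform solvers.
\end{Definition}

Clearly $\Q^{\rm u}\le\Q$. Calls spent on tuning or on auxiliary chains count
towards the budget, while all other computation is free. An algorithm may ignore
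$X$, so our lower bounds also apply to cold starts.

\subsection{Main results}

\begin{Theorem}\label{thm:lower}
For every $\kappa>1$ there is $g_0=g_0(\kappa)\ge1$ with the following property.
For every $\theta>0$, all $d\ge d_0(\kappa,\theta)$, all $g_0\le g\le\sqrt d$ and
all $1/d\le\sigma\le1$,
\begin{align}
   \Q(\sigma,g)&\ge d^{-\theta}\bigl(g^2+(\sigma^2g^2d)^{1/3}\bigr),
   \label{eq:lower}\\
   \Q^{\rm u}(\sigma,g)&\ge d^{-\theta}\bigl(g^2+g(\sigma^2d)^{1/4}\bigr).
   \label{eq:loweru}
\end{align}
\end{Theorem}

\begin{Theorem}\label{thm:upper}
For every $\kappa>1$, all $d\ge d_0(\kappa)$, all $1\le g\le\sqrt d$ and all
$0\le\sigma\le1/100$, Algorithm~\ref{alg:main} succeeds with budget at most
\[
   (\log d)^C\bigl(g^2+(g^2d)^{1/3}\bigr).
\]
\end{Theorem}

\noindent See Appendices~\ref{pf:lower} and~\ref{pf:upper} for the proofs. The two
theorems give the following at once.

\begin{Corollary}\label{cor:sharp}
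Fix $\kappa>1$ and $\sigma\in(0,1/100]$. Then \eqref{eq:law} holds as
$d\to\infty$, uniformly over $g_0\le g\le\sqrt d$. Moreover
$\Q^{\rm u}(\sigma,g)=d^{o(1)}g^2$ uniformly over $d^{1/4}\le g\le\sqrt d$.
\end{Corollary}

An algorithm that makes $p$ calls per round has budget $p$ times its number of
rounds. If it never reads $G$, its success does not depend on $g$, and we may
apply Theorem~\ref{thm:lower} with $g=\sqrt d$. This yields the next statement.

\begin{Corollary}\label{cor:parallel}
In the setting of Corollary~\ref{cor:sharp}, put $\epsilon=g/\sqrt d$. Every
successful algorithm with $p$ calls per round needs at least
$d^{-o(1)}(\epsilon^2d+(\epsilon d)^{2/3})/p$ rounds. A successful gradient-free
algorithm whose number of rounds is at most the serial budget in
Theorem~\ref{thm:upper} must have
\[
   p\ge d^{-o(1)}\min\{\epsilon^{-2},\,d^{1/3}\epsilon^{-2/3}\}.
\]
\end{Corollary}

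\begin{Remark}
The hard targets have the form $e^{-\Phi}\mu_0$, with $\mu_0$ standard Gaussian and
$\Phi$ smooth and compactly supported. They therefore belong to the class for
which the multiproposal pCN algorithm of \cite{GHHKM} was designed.
\end{Remark}

\section{A lower bound for arbitrary algorithms}\label{sec:lower}

Throughout this section $g$ and $\sigma$ are as in Theorem~\ref{thm:lower}, and $d$
is large. All $o(\cdot)$ terms are uniform in $g$ and $\sigma$. We use the scaled
variable $z=x/\sqrt d$, and set
\[
   \BB=\{|z|\le4\},\quad\GG=\BB\cap d^{-4}\mathbb Z^d,\quad
   R=\lceil5\sqrt d\,\rceil,\quad L=\lceil5\log_2d\rceil,\quad b=(\log d)^{-2}.
\]

\subsection{A random family of targets and solvers}

Let $\omega=(a_i,u_i)_{i\ge1}$ consist of independent variables, with $a_i$ uniform
on $\{\pm1\}^d$ and $u_i$ uniform on $[-R,R]$. Put $A_i(z)=a_i\cdot z-u_i$. For
$1\le l\le L$ let $r_l=2^{-l}$ and $n_l=R/r_l$. The first $n_l$ hyperplanes
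$\{A_i=0\}$ cut space into the cells of \emph{level $l$}. A cell is labelled by its
sign pattern $s\in\{\pm1\}^{n_l}$.

Fix a smooth $\psi:\RR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. For $0\le j\le L$ define
\[
   \phi^{l,j}_z(\omega,s)=\prod_{i\le n_l}
        \psi\Bigl(\frac{s_iA_i(z)}{r_l2^{-j}}\Bigr),
   \qquad
   \phi^{l,\infty}_z(\omega,s)=\prod_{i\le n_l}\one\{s_iA_i(z)>0\}.
\]
These are cell indicators, with walls of thickness $r_l2^{-j}$ in the first case.
We view them as elements of $L^2$ of the law of $\omega$ times counting measure on
$s$. Let $\zeta_{l,j}$ and $\zeta_{l,\infty}$ be independent isonormal Gaussian
processes on these spaces, and let $\xi\sim\cN(0,I_d)$ be independent of them. We
define a signal and a rough field by
\begin{equation}\label{eq:fields}
   S(z)=\gamma\,\xi\cdot z,\qquad
   W(z)=b\sqrt d\sum_{l=1}^L\sum_{j=0}^Lr_l^2\,2^{-3j/2}\,
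        \zeta_{l,j}(\phi_z^{l,j}).
\end{equation}
Here $\gamma=c_0g$, where $c_0=c_0(\kappa)\le1/8$ is a small constant. The
covariance of $W$ is smooth, and we work with a smooth version of $W$.

We use two models for the noise $N$ on the grid $\GG$. In both, $N$ is independent
of $(\xi,W)$. Each comes with a threshold $k_*$, to be compared with
\eqref{eq:heur}.
\begin{itemize}
\item[(N1)] For \eqref{eq:lower}, take
$N(z)=b\sigma\sum_{l=1}^L\zeta_{l,\infty}(\phi^{l,\infty}_z)$ and
$k_*=\max\{1,(\sigma^2d/\gamma^4)^{1/3}\}$.
\item[(N2)] For \eqref{eq:loweru}, take independent $N(z)\sim\cN(0,b^2\sigma^2)$ and
$k_*=\max\{1,(\sigma^2d/\gamma^4)^{1/4}\}$.
\end{itemize}
Let $\PP_0$ be the law of $(\xi,W,N)$, and write $O=S+W+N$.

Let $\chi(z)\in[0,1]$ be a fixed smooth function of $|z|$ that equals $1$ for
$1/2\le|z|\le2$ and $0$ for $|z|\notin[1/4,3]$. Let $[z]$ be a nearest point of
$\GG$. The potential and the solver are
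\begin{equation}\label{eq:instance}
\begin{aligned}
   V(x)&=\tfrac12|x|^2+\chi(z)(S+W)(z),\\
   \tV(x)&=\tfrac12|x|^2+\chi(z)O([z]),\\
   G(x)&=x+d^{-1/2}\bigl(\chi(z)\nabla W([z])+O([z])\nabla\chi(z)\bigr).
\end{aligned}
\end{equation}
Thus $G$ omits the gradient of the signal. A call reveals at most the pair
$(O,\nabla W)$ at one grid point.

Finally, let $\PP$ be the law of $(X,\xi,W,N)$ whose density with respect to
$dx\otimes\PP_0$ is proportional to $e^{-V(x)}$. Under $\PP$, the conditional law
of $X$ given the fields is $\mu$. With $z_0=X/\sqrt d$, set
\begin{equation}\label{eq:shift}
   \xi'=\xi+\chi(z_0)\gamma z_0,\qquad W'(z)=W(z)+\chi(z_0)\,\Gamma(z,z_0),
\end{equation}
where $\Gamma$ is the covariance function of $W$ under $\PP_0$.

\subsection{Information needed and information available}

The first proposition says that \eqref{eq:instance} is a legitimate problem.

\begin{Proposition}\label{prop:valid}
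If $c_0$ is small enough, the following hold under $\PP$.
\begin{itemize}
\item[(i)] The triple $(\xi',W',N)$ has law $\PP_0$ and is independent of $X$. The
law of $X$ is within $o(1)$ in total variation of $\cN(0,\lambda I)$, where
$\lambda=(1-\gamma^2/d)^{-1}$.
\item[(ii)] With probability $1-o(1)$, we have $V\in\cV_\kappa$ and $(\tV,G)$ is a
$(\sigma,g)$-solver for $V$. On the same event, clipping $N$ to
$[-\sigma/2,\sigma/2]$ produces a uniform $(\sigma,g)$-solver.
\end{itemize}
\end{Proposition}

The next two are the two sides of the information count. We write $I(\cdot\,;\cdot)$
for mutual information.

\begin{Proposition}\label{prop:need}
Take a successful algorithm with budget at most $d$; under (N2) it need only
succeed for uniform solvers. Run it under $\PP$, from $X$, with the solver
\eqref{eq:instance}. If $g_0$ is large enough, then $I(\xi';Y)\ge cg^2$.
\end{Proposition}

\begin{Proposition}\label{prop:avail}
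For $Z\subset\GG$, let $\cI(Z)$ be the mutual information under $\PP_0$ between
$\xi$ and $(O(z),\nabla W(z))_{z\in Z}$. For every $\theta>0$ and all large $d$,
in both noise models,
\[
   \cI(Z)\le d^{\theta}\,|Z|/k_*\qquad
   \text{for every }Z\subset\GG\text{ with }|Z|\le d .
\]
\end{Proposition}

\noindent The proofs are in Appendices~\ref{pf:valid}--\ref{pf:avail}. For
Proposition~\ref{prop:avail}, we concede the signal at about $|Z|/k_*$ anchor
points. We then reproduce the rest of it by a small shift of $W$ and $N$ that
leaves every observed gradient unchanged.

\section{Applications for algorithm design}\label{sec:alg}

We now describe a kernel that matches the lower bound. Let $1\le g\le\sqrt d$ and
$\Lambda=(\log d)^{C_0}$, with $C_0=C_0(\kappa)\ge1$ large. Set
\begin{equation}\label{eq:params}
   T=\frac1{g\Lambda},\qquad k=1+\bigl\lceil(d/g^4)^{1/3}\bigr\rceil,\qquad
   \tau=\frac Tk,\qquad\rho=\sqrt{1-1/k}.
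\end{equation}
Note that $k\tau^4d\le\Lambda^{-4}$. Algorithm~\ref{alg:main} gives the procedure.
Since $z_1=x$ and $z_k=y$ there, one iteration uses $k$ calls.

\begin{algorithm}[ht]
\caption{(Surrogate trajectories with random force locations)}\label{alg:main}
\begin{algorithmic}[1]
\State Select the parameters \eqref{eq:params} and a large constant $C_1=C_1(\kappa)$.
Set $x:=X$.
\For{$\lceil C_1T^{-2}\rceil$ iterations}
\State Set $x_1:=x$. Sample $v_1,w_1,\dots,w_{k-1}\sim\cN(0,I)$ independently.
\State Set $U_1:=0$ and $U_k:=1$. Sample $U_2,\dots,U_{k-1}$ independently and
uniformly from $[0,1]$.
\For{$j=1,\dots,k$}
\State $z_j:=x_j+U_j\tau v_j$, \quad $v_j^+:=v_j-\tau G(z_j)$, \quad
$x_{j+1}:=z_j+(1-U_j)\tau v_j^+$.
\State If $j<k$, set $v_{j+1}:=\rho v_j^++k^{-1/2}w_j$.
\EndFor
\State Set $y:=x_{k+1}$ and
$\widetilde\cE:=\tV(y)-\tV(x)+\frac12\sum_{j=1}^k(|v_j^+|^2-|v_j|^2)$.
\State With probability $\frac12(1\wedge e^{-\widetilde\cE})$, set $x:=y$.
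\EndFor
\State Return $Y:=x$.
\end{algorithmic}
\end{algorithm}

Let $K(x,\cdot)$ be the law of the proposal $y$. Let $\cE$ be defined like
$\widetilde\cE$, with $V$ in place of $\tV$. Theorem~\ref{thm:upper} rests on three
properties, proved in Appendices~\ref{pf:rev}--\ref{pf:overlap}. In the last two we
assume that $V\in\cV_\kappa$, that $\sup|G-\nabla V|\le g$ and that $d$ is large.

\begin{Proposition}\label{prop:rev}
For any Borel $\tV$ and $G$ with $e^{-\tV}$ integrable, one iteration of
Algorithm~\ref{alg:main} is reversible with respect to the measure proportional to
$e^{-\tV}$.
\end{Proposition}

\begin{Proposition}\label{prop:energy}
If $x\sim\mu$, then $\PP(|\cE|>1/100)\le d^{-10}$. Moreover
$\PP(y\in A)\le e\,\mu(A)+d^{-10}$ for every Borel set $A$.
\end{Proposition}

\begin{Proposition}\label{prop:overlap}
If $|x-x'|\le T/10$, then $\|K(x,\cdot)-K(x',\cdot)\|_{\rm TV}\le1/10$.
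\end{Proposition}

\begin{Remark}
The random locations $U_j$ turn the leading energy error into a martingale. The
noises $w_j$ absorb the irregularity of $G$. The choice $U_k=1$ makes the proposal
independent of the last force, which lets two trajectories meet exactly.
\end{Remark}

\section{Outlook}

Our bounds leave two gaps. First, for $g$ well below $d^{1/4}$ and polynomially
small $\sigma$, Algorithm~\ref{alg:main} does not attain \eqref{eq:lower}. Closing
this gap may require a version of \cite{OAI} that tolerates gradient errors.
Second, for uniform solvers with constant $\sigma$ and $g<d^{1/4}$, we only place
the cost between $gd^{1/4}$ and $(g^2d)^{1/3}$, up to $d^{o(1)}$.

Corollary~\ref{cor:parallel} limits the number of rounds, but
Algorithm~\ref{alg:main} is serial. Whether its calls can be spread over many
processors without loss is a natural design problem for pMCMC. We have also not
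treated upper bounds from a cold start, the dependence on $\kappa$, or the savings
possible when one solver is used to draw many samples. Finally, our hard
potentials have large third derivatives, and we expect the second term of
\eqref{eq:law} to be smaller on smoother classes.

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Explicit convergence
bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
\emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{BRM} N.~Bou-Rabee and M.~Marsden. Unadjusted Hamiltonian MCMC with
stratified Monte Carlo time integration. \emph{Ann. Appl. Probab.} 35, 2025.
\bibitem{CKR} G.~Calinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for
the 0-extension problem. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang. Complexity of randomized algorithms for
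underdamped Langevin dynamics. \emph{Commun. Math. Sci.} 19, 2021.
\bibitem{CGMS} G.~Carigi, N.~E.~Glatt-Holtz, C.~F.~Mondaini and G.~Senn. On the
mixing properties of some preconditioned multiproposal Markov chain Monte Carlo
algorithms. arXiv:2607.04466.
\bibitem{CBL} N.~S.~Chatterji, P.~L.~Bartlett and P.~M.~Long. Oracle lower bounds
for stochastic gradient sampling algorithms. \emph{Bernoulli} 28, 2022.
\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang. Accelerated high-accuracy
sampling from a warm start via the proximal bouncy particle sampler.
arXiv:2609.06905.
\bibitem{CLA} S.~Chewi, C.~Lu, K.~Ahn, X.~Cheng, T.~Le~Gouic and P.~Rigollet. Optimal
dimension dependence of the Metropolis-adjusted Langevin algorithm. \emph{COLT}, 2021.
\bibitem{CV} B.~Cousins and S.~Vempala. A cubic algorithm for computing Gaussian
volume. \emph{SODA}, 2014.
\bibitem{DK} A.~S.~Dalalyan and A.~Karagulyan. User-friendly guarantees for the
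Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.} 129,
2019.
\bibitem{Dog} E.~Dogariu. Sharp lower bounds for parallel log-concave sampling.
arXiv:2611.15849.
\bibitem{GHHKM} N.~E.~Glatt-Holtz, A.~J.~Holbrook, J.~A.~Krometis and C.~F.~Mondaini.
Parallel MCMC algorithms: theoretical foundations, algorithm design, case studies.
arXiv:2209.04750.
\bibitem{MadProps} N.~E.~Glatt-Holtz, A.~J.~Holbrook, J.~A.~Krometis and
C.~F.~Mondaini. Mad props: parallelism in Markov chain Monte Carlo through the lens
of the infinite proposal limit. arXiv:2605.21899.
\bibitem{Sacred} N.~E.~Glatt-Holtz, A.~J.~Holbrook, J.~A.~Krometis, C.~F.~Mondaini and
A.~Sheth. Sacred and profane: from the involutive theory of MCMC to helpful
Hamiltonian hacks. arXiv:2410.17398.
\bibitem{GHKM} N.~E.~Glatt-Holtz, J.~A.~Krometis and C.~F.~Mondaini. On the
accept-reject mechanism for Metropolis--Hastings algorithms. \emph{Ann. Appl.
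Probab.} 33, 2023.
\bibitem{GZ} S.~Grazzi and G.~Zanella. Parallel computations for Metropolis Markov
chains with Picard maps. arXiv:2506.09762.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LN} J.~R.~Lee and A.~Naor. Extending Lipschitz functions via random metric
partitions. \emph{Invent. Math.} 160, 2005.
\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling
methods for well-conditioned distributions. arXiv:2106.05480.
\bibitem{LS} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an
improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem{NSF} C.~Nemeth, C.~Sherlock and P.~Fearnhead. Particle Metropolis-adjusted
Langevin algorithms. \emph{Biometrika} 103, 2016.
\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in
Numerical Analysis}. Springer, 1988.
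\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave
sampling. Preprint, github.com/openai/math, September 2026.
\bibitem{OW} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient
oracles in fixed dimensions. arXiv:2609.12590.
\bibitem{PZ24} F.~Pozza and G.~Zanella. On the fundamental limitations of
multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.
\bibitem{PZ26} F.~Pozza and G.~Zanella. Zeroth-order parallel sampling.
arXiv:2601.19722.
\bibitem{RDV} L.~Riou-Durand and J.~Vogrinc. Metropolis adjusted Langevin
trajectories: a robust alternative to Hamiltonian Monte Carlo. arXiv:2202.13230.
\bibitem{SL} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave
sampling. \emph{NeurIPS}, 2019.
\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process
optimization in the bandit setting: no regret and experimental design. \emph{ICML},
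2010.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.
\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under
strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}
\end{footnotesize}

\appendix

\section{Appendix: Some probabilistic tools}\label{app:tools}

We use the following standard facts.
\begin{itemize}
\item[(T1)] If $\pi\propto e^{-U}$ with $\nabla^2U\succeq mI$ and $f$ is
$1$-Lipschitz, then $\|f-\pi f\|_{L^p(\pi)}\le C\sqrt{p/m}$ for $p\ge2$
\cite{Ledoux}.
\item[(T2)] For such $\pi$ and any Borel partition $\RR^d=A_1\cup A_2\cup A_3$, we
have $\pi(A_3)\ge c\sqrt m\operatorname{dist}(A_1,A_2)\pi(A_1)\pi(A_2)$ \cite{CV}.
\item[(T3)] Let $P$ be reversible with respect to an atomless $\nu$, with
$P(x,\{x\})\ge1/2$. Let $0<s<1/2$, and suppose that
$\int_AP(x,A^c)\,\nu(dx)\ge\varphi\,(\nu(A)-s)$ whenever $s<\nu(A)\le1/2$. If
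$\nu_0\le M\nu$, then $\|\nu_0P^n-\nu\|_{\rm TV}\le Ms+M(1-\varphi^2/2)^n$ \cite{LS}.
\item[(T4)] Let $(F_t)$ be a continuous centered Gaussian process indexed by a subset
of the ball of radius $5$ in $\RR^{2d}$. Suppose that $\|F_t\|_2\le\Delta$ with
$\Delta\ge1$, and that $\|F_t-F_{t'}\|_2\le d^a|t-t'|$. Then Dudley's inequality
\cite{Ver} gives $\EE\sup|F_t|\le C_a\Delta\sqrt{d\log d}$.
\item[(T5)] Martingale differences satisfy
$\|\sum D_j\|_p\le Cp(\sum\|D_j\|_p^2)^{1/2}$ for $p\ge2$, by Burkholder's
inequality.
\item[(T6)] For probability measures $P,Q$ and any event $A$,
$\operatorname{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$.
\end{itemize}

We also need a bound on divergences.

\begin{Lemma}\label{lem:div}
Let $U\in C^2(\RR^d)$ satisfy $\nabla^2U\preceq\kappa I$, and let $\pi\propto e^{-U}$
be a probability measure. Let $f:\RR^d\to\RR^d$ be $C^1$ and $\kappa$-Lipschitz. Then,
for all $t>0$,
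\[
   \pi\Bigl(|\dv f-f\cdot\nabla U|>2\kappa\sqrt d\,\bigl(t+1+|f|^2/d\bigr)\Bigr)
   \le2e^{-t}.
\]
\end{Lemma}

\begin{proof}
Let $a=\pm1/(2\kappa\sqrt d)$. The map $x\mapsto x+af(x)$ is a diffeomorphism. The
power series of the logarithm gives $\log\det(I+a\nabla f)\ge a\dv f-a^2\kappa^2d$.
Also $U(x+af)\le U+af\cdot\nabla U+\kappa a^2|f|^2/2$. Changing variables in
$\int e^{-U}$, we obtain
\[
   \int\exp\bigl(a(\dv f-f\cdot\nabla U)-1-|f|^2/d\bigr)\,d\pi\le1 .
\]
Now apply Markov's inequality for both signs of $a$.
\end{proof}

\section{Appendix: Rigorous proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:valid}}\label{pf:valid}

For $z\in\BB$ and given $a_i$, the variable $A_i(z)$ is uniform on an interval of
length $2R$ that contains $[-1,1]$. Only the sign pattern of $z$ contributes to
$\phi_z^{l,j}$. Hence $\|\phi_z^{l,j}\|\le1$, and this norm does not depend on
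$z\in\BB$. So $\Gamma(z,z)$ equals a constant $v_W$ on $\BB$.

\emph{Part (i).} Given $X$, the law $\PP_0$ is tilted by
$\exp(-\chi(z_0)(S+W)(z_0))$. This shifts each Gaussian variable by its covariance
with the exponent, and \eqref{eq:shift} undoes the shift. The first assertion
follows. The density of $X$ is proportional to
\[
   \exp\Bigl(-\tfrac12|x|^2+\tfrac12\chi(z)^2\bigl(\gamma^2|x|^2/d+v_W\bigr)\Bigr)
   \le e^{v_W/2}\exp\bigl(-|x|^2/(2\lambda)\bigr).
\]
Equality holds where $\chi=1$. Since $1\le\lambda\le64/63$, this set has probability
$1-o(1)$ under $\cN(0,\lambda I)$. This proves the second assertion.

\emph{Part (ii).} Fix $z\in\BB$, a unit vector $u$ and $\eta=r_l2^{-j}$. The
indicators $B_i=\one\{|A_i(z)|\le\eta\}$ are independent of each other and of all the
$a_i$. Their sum over $i\le n_l$ is binomial with mean $2^{-j}\le1$. For $m=1,2,3$,
the derivative $\partial_u^m\phi^{l,j}_z$ vanishes except at the sign pattern of $z$.
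There it is at most $C(\eta^{-1}\sum_iB_i|a_i\cdot u|)^m$ in absolute value. By the
Minkowski and Khintchine inequalities,
\[
   \|\partial_u^m\phi_z^{l,j}\|^2\le C\eta^{-2m}\,
   \EE\Bigl(\sum_{i\le n_l}B_i\Bigr)^{2m}\le C\eta^{-2m}2^{-j}.
\]
Inserting this in \eqref{eq:fields}, we find under $\PP_0$ that
\begin{equation}\label{eq:var}
   \Var\partial_u^mW(z)\le Cb^2L^2d\quad(m=0,1,2),\qquad
   \Var\partial_u^3W(z)\le d^C .
\end{equation}
Mixed derivatives obey the same bounds, by polarization. Apply (T4) to
$(z,u)\mapsto\partial_u^mW'(z)$. For $m\le2$ this gives
\[
   \EE\sup_\BB\|\nabla^mW'\|\le CbLd\sqrt{\log d}=o(d).
\]
By \eqref{eq:var} and Cauchy--Schwarz, the same derivatives of $W'-W$ are at most
$Cb^2L^2d=o(d)$. Next, $\Var N(z)\le C\sigma^2(\log d)^{-3}$ in both models, and
$\log|\GG|\le Cd\log d$. Therefore, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
   \max_{m\le2}\sup_\BB\|\nabla^mW\|=o(d),\qquad|\xi|\le2\sqrt d,\qquad
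   \max_\GG|N|=o(\sqrt d).
\end{equation}

Assume \eqref{eq:good}. Then $\|\nabla^2V-I\|\le o(1)+C\gamma|\xi|/d\le o(1)+Cc_0$.
Since $\chi$ vanishes near the origin, $V\in\cV_\kappa$ when $c_0$ is small. On the
support of $\chi$ we have $|z-[z]|\le d^{-7/2}$. It follows that
\[
   |G-\nabla V|\le\gamma|\xi|/\sqrt d+o(1)\le g,\qquad
   |\tV-V|\le|N([z])|+d^{-5/2}\le|N([z])|+\sigma/2 .
\]
Both bounds remain true when $N$ is clipped, which proves the claim about uniform
solvers. Finally, $N$ is independent of $V$ under $\PP$. So the expected
$\mu$-measure of $\{|N([z])|>\sigma/2\}$ is at most $2\exp(-c(\log d)^3)$. By
Markov's inequality this measure is at most $d^{-10}$ with probability $1-o(1)$.
\qed

\subsection{Proof of Proposition~\ref{prop:need}}\label{pf:need}

Under (N2), the noise at a newly queried grid point is independent of the past.
Hence the runs with clipped and unclipped noise coincide with probability at least
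$1-2d\exp(-1/(8b^2))=1-o(1)$. In both models, Proposition~\ref{prop:valid} therefore
allows us to use the success guarantee conditionally on the fields, at a cost $o(1)$
in probability.

\emph{The output is typical.} Call $z$ typical if
\[
   \bigl||z|^2-\lambda\bigr|\le d^{-1/4}\quad\text{and}\quad
   (\xi+\gamma z)\cdot z\le10 .
\]
If $z_0$ satisfies the first condition, then $\xi+\gamma z_0=\xi'$. By
Proposition~\ref{prop:valid}(i), $z_0$ is thus typical with probability at least
$0.999-o(1)$. Given the fields, $X\sim\mu$ and the law of $Y$ is within $1/10$ of
$\mu$. So $z_1=Y/\sqrt d$ is typical with probability at least $0.899-o(1)$.

\emph{The output is far from the input.} Fix a valid instance and a coordinate $i$.
Split $\RR^d$ at the $\mu$-median of $x_i$. Conditioning $\mu$ on either half gives an
admissible initial law. Hence $X_i$ and $Y_i$ lie on opposite sides of the median with
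probability at least $0.4$. Since $\nabla^2V\preceq\kappa I$, the density of $X_i$
given the other coordinates is at most $\sqrt{\kappa/2\pi}$. With
$t=1/(40\sqrt\kappa)$ we get $|X_i-Y_i|>t$ with probability at least $0.35$. The
fraction of such coordinates is therefore at least $0.1$ with probability at least
$0.25$. In that case $|z_1-z_0|^2\ge4c_1$, where $c_1=t^2/40$.

\emph{Conclusion.} With probability at least $0.1$, both points are typical and
$|z_1-z_0|^2\ge4c_1$. Then $|z_1|\le2$ and
\[
   \xi'\cdot z_1=(\xi+\gamma z_1)\cdot z_1
   -\tfrac\gamma2\bigl(|z_1-z_0|^2+|z_1|^2-|z_0|^2\bigr)
   \le10-\gamma(2c_1-d^{-1/4})\le-c_1\gamma,
\]
provided that $\gamma\ge20/c_1$ and $d$ is large. If $\xi'$ and $Y$ were independent,
the event $\{|z_1|\le2,\ \xi'\cdot z_1\le-c_1\gamma\}$ would have probability at most
$\exp(-c_1^2\gamma^2/8)$. By (T6), $I(\xi';Y)\ge c_1^2\gamma^2/80-\log2$. This is at
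least $cg^2$ when $g_0$ is large. \qed

\subsection{Proof of Proposition~\ref{prop:avail}}\label{pf:avail}

Fix a nonempty $Z$ with $|Z|\le d$. Fix $\beta\in(0,1/2)$ with $11\beta\le\theta$, and
put
\[
   \alpha=1-\beta,\qquad D=20\log d,\qquad\delta=(\log d)^{-1-2/\beta},\qquad
   \delta'=\delta(1+\log d).
\]
From Step 2 on, probabilities and expectations refer to the hyperplanes $\omega$.

\medskip\noindent\emph{Step 1: masking.}
The pair $(W,N)$ is a linear image of one isonormal process $\zeta$ on a Hilbert space
$\cK$, the direct sum of the spaces used in its construction. For $h\in\cK$, let
$(W^h,N^h)$ be obtained by replacing $\zeta(\cdot)$ with $\langle h,\cdot\rangle$. Say
that $h$ \emph{masks} $t:Z\to\RR$ if
\[
   W^h(z)+N^h(z)=t(z)\quad\text{and}\quad\nabla W^h(z)=0\qquad\text{for all }z\in Z .
\]
Let $\|t\|_*$ be the least norm of a mask. For $t:Z\to\RR^d$ put
$\|t\|_*^2=\sum_i\|t\cdot e_i\|_*^2$. This does not depend on the orthonormal basis
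$(e_i)$. We will see in \eqref{eq:crude} that it is finite, so it is a norm.

Let $h_i$ be a minimal mask of $z\mapsto\gamma z\cdot e_i$. The data
$(O,\nabla W)|_Z$ are a function of $\zeta+\sum_i(\xi\cdot e_i)h_i$. By data
processing, the Gaussian channel formula and Hadamard's inequality,
\[
   2\cI(Z)\le\log\det\bigl(I+(\langle h_i,h_{i'}\rangle)_{i,i'}\bigr)
   \le\sum_i\log(1+\|h_i\|^2).
\]
Let $Z_0\subset Z$, and let $\Pi$ be the orthogonal projection onto its span. Choosing
the basis adapted to $\Pi$, we obtain
\begin{equation}\label{eq:split}
   2\cI(Z)\le|Z_0|\log\bigl(1+\|\gamma\Pi z\|_*^2\bigr)+\|\gamma(I-\Pi)z\|_*^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the partitions of $Z$.}
Almost surely no point of $Z$ lies on a hyperplane. Let $C_l(z)$ be the set of points
of $Z$ in the same level-$l$ cell as $z$; from now on ``cell'' means such a set. These
partitions are nested. One hyperplane separates $z$ from $z'$ with probability
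$\EE|a_1\cdot(z-z')|/(2R)$. By Khintchine's inequality this lies between
$|z-z'|/(4R)$ and $|z-z'|/(2R)$. Thus
\begin{equation}\label{eq:sep}
   \PP\bigl(C_l(z)\ne C_l(z')\bigr)\le\frac{|z-z'|}{r_l},\qquad
   \PP\bigl(C_l(z)=C_l(z')\bigr)\le\exp\Bigl(-\frac{|z-z'|}{4r_l}\Bigr).
\end{equation}
So, outside an event of probability $Ld^{-3}$, every cell of every level $l$ has
diameter at most $Dr_l$. The cells of level $L$ are then singletons, because
$Dr_L<d^{-4}$.

For a cell $C$, let $j(C)$ be the least $j$ with $2^{-j}\le\delta/|C|$. We have
$j(C)\le L$ for large $d$. Call a level-$l$ cell \emph{clear} if
$|A_i(z)|>r_l2^{-j(C)}$ for all $z\in C$ and $i\le n_l$. We claim that
\begin{equation}\label{eq:clear}
   \PP\bigl(C_l(z)\text{ is not clear}\bigr)\le\delta' .
\end{equation}
To see this, fix $i\le n_l$ and condition on everything except $u_i$. Let $C'$ be the
cell of $z$ formed by the other hyperplanes. List as $y_1\le y_2\le\cdots$ those values
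$a_i\cdot z'$, $z'\in C'$, that are at least $a_i\cdot z$. Suppose that
$u_i>a_i\cdot z$ and that exactly $m$ of these values lie below $u_i$. Then
$|C_l(z)|\ge m$, and the least value of $|A_i|$ on $C_l(z)$ is $u_i-y_m$. So hyperplane
$i$ can spoil clearness only if $u_i\in(y_m,y_m+\delta r_l/m]$. The case
$u_i<a_i\cdot z$ is symmetric. Summing over $i$ and $m$ gives the bound
$2n_l\sum_{m\le d}\delta r_l/(2Rm)\le\delta'$.

\medskip\noindent\emph{Step 3: the cost of a cell.}
Let $C$ be a level-$l$ cell with sign pattern $s$. Then
$\phi^{l,\infty}_z(\omega,s)=\one_C(z)$ on $Z$. If $C$ is clear, then
$z\mapsto\phi_z^{l,j(C)}(\omega,s)$ also equals $\one_C$ on $Z$, and it is constant
near every point of $Z$.

Let $c(\omega,C)\in\RR^d$ be bounded measurable coefficients on the level-$l$ cells,
and put $f(z)=\EE\,c(\omega,C_l(z))$. Under (N1) we can mask $f$ by placing
$c(\omega,C)/(b\sigma)$ at the coordinate $(\omega,s)$ of the component
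$(l,\infty)$ of $\cK$. For a clear cell we may instead place
$c(\omega,C)/(b\sqrt d\,r_l^22^{-3j(C)/2})$ at the same coordinate of the component
$(l,j(C))$. Under (N2) the first option is replaced by a direct shift of the noise at
each point of $C$. By Jensen's inequality this multiplies the contribution of $C$ to
the squared norm by at most $|C|$.

Using only the noise, and under (N1) only the event that the level-$L$ cells are
singletons, we obtain for every $t$ the crude bound
\begin{equation}\label{eq:crude}
   \|t\|_*^2\le2(b\sigma)^{-2}\sum_{z\in Z}|t(z)|^2 .
\end{equation}
If $c$ is supported on clear cells, we take the cheaper option for each cell. The
smaller of two costs is at most their geometric mean, and $2^{j(C)}\le2|C|/\delta$.
Hence
\begin{equation}\label{eq:cost}
   \|f\|_*^2\le\frac{(2/\delta)^{3/2}}{b^2\sigma\sqrt d\,r_l^2}\;
   \EE\sum_C|C|^{q}\,|c(\omega,C)|^2,
   \qquad q=\begin{cases}3/2&\text{under (N1)},\\2&\text{under (N2)}.\end{cases}
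\end{equation}

By \eqref{eq:crude}, the logarithm in \eqref{eq:split} is at most $C\log d$. If
$k_*=1$, we take $Z_0=Z$ and the proposition follows. So assume that $k_*>1$. In both
models we then have
\begin{equation}\label{eq:kstar}
   k_*^{\,q}=\sigma\sqrt d/\gamma^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the anchors.}
If $|Z|\le k_*$, take $Z_0=\emptyset$. Otherwise select each point of $Z$ independently
with probability $\min\{1,5(\log d)/k_*\}$. A given set of more than $k_*$ points is
missed with probability at most $d^{-5}$, and there are at most $Ld$ cells in all. By
Markov's inequality and Step 2, we can fix $Z_0$ with
\begin{equation}\label{eq:anchors}
   |Z_0|\le10|Z|(\log d)/k_*
\end{equation}
such that the following event $\cG$ has probability at least $3/4$: for every $l$, all
level-$l$ cells have diameter at most $Dr_l$, and all those with more than $k_*$ points
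meet $Z_0$.

\medskip\noindent\emph{Step 5: a contraction.}
On the space of functions $t:Z\to\RR^d$ that vanish on $Z_0$, use the norm
\[
   [t]=\max\Bigl\{\max_z|t(z)|,\ \max_{z\ne z'}\frac{|t(z)-t(z')|}{|z-z'|^\alpha}\Bigr\}.
\]
Let $M$ be the supremum of $\|t\|_*$ over $[t]\le1$. It is finite by \eqref{eq:crude}.

Take $t$ with $[t]\le1$. Order $Z$ with the points of $Z_0$ first, and let $p_l(z)$ be
the first point of $C_l(z)$. Set
\[
   c_1(z)=t(p_1(z)),\qquad c_l(z)=t(p_l(z))-t(p_{l-1}(z))\quad(2\le l\le L).
\]
Since the partitions are nested, $c_l$ is constant on level-$l$ cells and vanishes on
those that meet $Z_0$. On $\cG$ we have $t=\sum_lc_l$ and $|c_l|\le2Dr_l^\alpha$. Define
\[
   f_l(z)=\EE\bigl[c_l(z)\one_\cG\one\{C_l(z)\text{ clear}\}\bigr],\qquad
   e_l(z)=\EE\bigl[c_l(z)\one_\cG\one\{C_l(z)\text{ not clear}\}\bigr].
\]
Then $t=\sum_lf_l+t'$, where $t'=\PP(\cG^c)\,t+\sum_le_l$ vanishes on $Z_0$.

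By \eqref{eq:clear}, $|e_l|\le2D\delta'r_l^\alpha$. The integrands defining $e_l(z)$ and
$e_l(z')$ agree when $C_l(z)=C_l(z')$. With $r=|z-z'|$, \eqref{eq:sep} therefore gives
\[
   \sum_l|e_l(z)-e_l(z')|\le4D\sum_lr_l^\alpha\min\{\delta',r/r_l\}
   \le C_\beta D(\delta')^\beta r^\alpha .
\]
For the last inequality, split the sum at $r_l=r/\delta'$ into two geometric series.
Our choice of $\delta$ makes $D(\delta')^\beta=O(1/\log d)$. Hence
$[\sum_le_l]\le1/4$ for large $d$, and so $[t']\le1/2$.

Only clear cells with at most $k_*$ points contribute to $f_l$. For these,
$\sum_C|C|^q\le|Z|k_*^{\,q-1}$. By \eqref{eq:cost}, \eqref{eq:kstar} and
$r_l\ge d^{-5}/2$,
\[
   \|f_l\|_*^2\le(\log d)^{C_\beta}\,r_l^{-2\beta}\,\frac{|Z|k_*^{\,q-1}}{\sigma\sqrt d}
   \le2(\log d)^{C_\beta}d^{10\beta}\frac{|Z|}{\gamma^2k_*}=:B^2 .
\]
Thus $M\le LB+M/2$, that is, $M\le2LB$.

The function $t(z)=\gamma(I-\Pi)z$ vanishes on $Z_0$ and has $[t]\le8\gamma$. So
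$\|t\|_*^2\le256L^2\gamma^2B^2$. Together with \eqref{eq:split} and \eqref{eq:anchors},
this gives $\cI(Z)\le d^{11\beta}|Z|/k_*$ for large $d$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Take a successful algorithm with budget $n$. We may assume that $n\le d$, since both
claimed bounds are at most $d$ for large $d$. Run it under $\PP$, and condition on $X$
and the seed. By Proposition~\ref{prop:valid}(i), $(\xi',W',N)$ still has law $\PP_0$.
The shifts in \eqref{eq:shift} are now known. So the $j$th answer is a function of
\[
   \mathbf o_j=\bigl(\gamma\xi'\cdot z^{(j)}+W'(z^{(j)})+N(z^{(j)}),\
   \nabla W'(z^{(j)})\bigr),
\]
where the grid point $z^{(j)}$ is determined by $\mathbf o_1,\dots,\mathbf o_{j-1}$. By
repeating a call if necessary, we may assume that exactly $n$ calls are made.

Put $Z_j=\{z^{(1)},\dots,z^{(j)}\}$. Given the first $j-1$ observations, the finite
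Gaussian vector made of $\xi'$ and all grid data has the same conditional law as if
those locations had been fixed in advance. Its conditional covariance depends only on
$Z_{j-1}$. The conditional information between $\xi'$ and $\mathbf o_j$ therefore
equals $\cI(Z_j)-\cI(Z_{j-1})$. By the chain rule and
Propositions~\ref{prop:need} and~\ref{prop:avail},
\[
   cg^2\le I(\xi';Y)\le\EE\,\cI(Z_n)\le d^{\theta/2}n/k_* .
\]
Since $\gamma\le g$, the quantity $2g^2k_*$ is at least $g^2+(\sigma^2g^2d)^{1/3}$ under
(N1), and at least $g^2+g(\sigma^2d)^{1/4}$ under (N2). Both bounds follow for large
$d$. \qed

\subsection{Proof of Proposition~\ref{prop:rev}}\label{pf:rev}

Put $w_j'=k^{-1/2}v_j^+-\rho w_j$. The map $(v_j^+,w_j)\mapsto(v_{j+1},w_j')$ is an
orthogonal involution. For fixed $U_j$, the map $(x_j,v_j)\mapsto(x_{j+1},v_j^+)$ is a
composition of three shears. By Fubini's theorem it preserves Lebesgue measure for any
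Borel $G$. When it is run with $1-U_j$ in place of $U_j$, it sends $(x_{j+1},-v_j^+)$ to
$(x_j,-v_j)$. Consequently
\[
   \bigl(x,\,v_1,\,(w_j),\,(U_j)\bigr)\longmapsto
   \bigl(y,\,-v_k^+,\,(-w'_{k-j}),\,(1-U_{k+1-j})\bigr)
\]
is an involution. It respects the constraints $U_1=0$ and $U_k=1$, and it preserves
Lebesgue measure in the free variables. It changes
$\tV(x)+\frac12|v_1|^2+\frac12\sum_j|w_j|^2$ by exactly $\widetilde\cE$. One iteration is
thus the Metropolis kernel of this involution with weight $1/2$. It is reversible by
\cite[Theorem 2.2 and Corollary 2.6]{GHHKM}. \qed

\subsection{Proof of Proposition~\ref{prop:energy}}\label{pf:energy}

\emph{Step 1: one step in equilibrium.}
Let $(x,v)\sim\mu\otimes\cN(0,I)$. Write $A\prec a$ if $\|A\|_p\le Cp^Ca$ for all
$p\ge2$. This relation is stable under sums, products, integrals over a parameter and
conditional expectations. Recall that $\tau$, $\tau g$ and $\tau^2\sqrt d$ are all at
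most $1$.

For $s\in[0,\tau]$ put $F_s=\nabla V(x+sv)$. Since
$\EE|\nabla V(x)|^2=\EE\Delta V(x)\le\kappa d$, (T1) gives
\[
   |v|\prec\sqrt d,\qquad|F_s|\prec\sqrt d,\qquad|F_s-F_t|\prec\tau\sqrt d .
\]
Given $z=x+sv$, the density of $v$ is proportional to $\exp(-|v|^2/2-V(z-sv))$. It is
$1$-strongly log-concave, and integration by parts gives
$\EE[v\mid z]=s\,\EE[F_0\mid z]$. Hence
$|\EE[v\mid z]-sF_s|\prec\tau^2\sqrt d\le1$. By (T1), for any Borel vector field $f$,
\begin{equation}\label{eq:F1}
   |f(x+sv)|\prec a\quad\Longrightarrow\quad f(x+sv)\cdot(v-sF_s)\prec a .
\end{equation}
Taking $f=\nabla^2V\nabla V$ gives $\frac{d}{ds}|F_s|^2\prec\sqrt d+\tau d$. Integrating
and using $2F_s\cdot F_t=|F_s|^2+|F_t|^2-|F_s-F_t|^2$, we obtain
\begin{equation}\label{eq:F2}
   F_s\cdot F_t-|F_0|^2\prec\tau\sqrt d+\tau^2d .
\end{equation}
Next we apply Lemma~\ref{lem:div} twice: in $v$, given $x$, to the field $(F_s-F_0)/s$;
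and in $x$, given $v$, to the field $F_s$. Both fields are $\kappa$-Lipschitz and have
divergence $\Delta V(x+sv)$. Subtracting, we get
$(F_s-F_0)\cdot v/s-F_s\cdot F_0\prec\sqrt d$. With \eqref{eq:F2} this yields
\begin{equation}\label{eq:F3}
   (F_s-F_0)\cdot v-s|F_0|^2\prec\tau\sqrt d .
\end{equation}

Let $\cD(x,v,U)$ be the change of $V(x)+|v|^2/2$ in one integrator step. Put $s=U\tau$
and $G=G(x+sv)=F_s+e$, so that $|e|\le g$. The new position is
$x+\tau v-(\tau-s)\tau G$. Taylor's formula at $x+\tau v$ gives
\[
   \cD=\int_0^\tau F_t\cdot v\,dt-\tau G\cdot v-(\tau-s)\tau F_\tau\cdot G
   +\tfrac12\tau^2|G|^2+\mathcal R,\qquad|\mathcal R|\le\kappa\tau^4|G|^2\prec\tau^4d .
\]
Write $\cD=\cD_1+\cD_2$, where
\[
   \cD_1=\int_0^\tau F_t\cdot v\,dt-\tau F_s\cdot v+(s\tau-\tfrac12\tau^2)|F_0|^2 .
\]
For each $(x,v)$ we have $\int_0^1\cD_1\,dU=0$. The remainder is
\begin{align*}
   \cD_2={}&-(\tau-s)\tau\bigl(F_\tau\cdot F_s-|F_0|^2\bigr)
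   +\tfrac12\tau^2\bigl(|F_s|^2-|F_0|^2\bigr)+\mathcal R\\
   &-\tau e\cdot(v-sF_s)-(\tau-s)\tau\,e\cdot(F_\tau-F_s)+\tfrac12\tau^2|e|^2 .
\end{align*}
By \eqref{eq:F1}--\eqref{eq:F3} we conclude that, uniformly in $U\in[0,1]$,
\begin{equation}\label{eq:onestep}
   \cD_1\prec\tau^2\sqrt d,\qquad\cD_2\prec\tau^3\sqrt d+\tau^4d+\tau g .
\end{equation}

\medskip\noindent\emph{Step 2: the whole trajectory.}
Let $\cE_j=\sum_{i\le j}\cD(x_i,v_i,U_i)$, so that $\cE=\cE_k$. Let $\Omega_j$ be the
event that $|\cE_i|\le1$ for all $i<j$. For fixed $(U_i)$, the first $j-1$ steps and
refreshments act on position, velocity and noises by a volume-preserving bijection, as
in Appendix~\ref{pf:rev}. They change the total energy by $\cE_{j-1}$. Hence the law of
$(x_j,v_j)$, restricted to $\Omega_j$, is at most $\exp(1)$ times
$\mu\otimes\cN(0,I)$. The bounds \eqref{eq:onestep} therefore hold for
$\one_{\Omega_j}\cD_m(x_j,v_j,U_j)$, $m=1,2$.

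For $1<j<k$, the variable $U_j$ is uniform and independent of $x$, of all the Gaussian
variables and of $U_1,\dots,U_{j-1}$. So the terms $\one_{\Omega_j}\cD_1(x_j,v_j,U_j)$
with $1<j<k$ are martingale differences. Let
$\cE^*=\sum_j\one_{\Omega_j}\cD(x_j,v_j,U_j)$. Using (T5) for these terms and the
triangle inequality for all the others, we find
\[
   \cE^*\prec\sqrt{k\tau^4d}+k\tau^3\sqrt d+k\tau^4d+Tg\le4/\Lambda .
\]
Take $p=\lceil10\log d\rceil$. If $C_0$ is large, then $\|\cE^*\|_p\le1/300$, and so
$\PP(|\cE^*|>1/100)\le d^{-10}$. If some $|\cE_i|$ exceeds $1$, then $|\cE^*|>1$.
Otherwise $\cE^*=\cE$. This proves the first claim. The same change of variables shows
that the law of $y$, restricted to $\{|\cE|\le1\}$, is at most $\exp(1)\mu$. This gives
the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{pf:overlap}

We run trajectories from $x$ and from $x'=x+h$ with the same $(U_j)$. Write $\Delta$ for
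the difference between them, and put $\Delta G_j=G(z_j')-G(z_j)$. We shift the Gaussian
inputs of the second trajectory so that
\[
   \Delta v_1=-h/T,\qquad\Delta v_{j+1}=-h/T+(1-U_j)\tau\,\Delta G_j\quad(1\le j<k).
\]
By induction,
\[
   \Delta x_j+\tau\Delta v_j=(1-j/k)h,\qquad
   \Delta x_{j+1}=(1-j/k)h-(1-U_j)\tau^2\Delta G_j .
\]
Since $U_k=1$, the two proposals coincide.

The vector $\Delta z_j$ is a convex combination of $\Delta x_j$ and
$\Delta x_j+\tau\Delta v_j$. With $\Delta G_0=0$, this gives
\[
   |\Delta G_j|\le\kappa|\Delta z_j|+2g\le\kappa|h|+\kappa\tau^2|\Delta G_{j-1}|+2g .
\]
As $\kappa\tau^2\le1/2$ for large $d$, we get $|\Delta G_j|\le Cg$ for all $j$. The shift
of $w_j$ is $\sqrt k\,(\Delta v_{j+1}-\rho\Delta v_j+\rho\tau\Delta G_j)$. It depends only
on earlier Gaussian inputs. Since $1-\rho\le1/k$, its norm is at most
$k^{-1/2}(|h|/T+CTg)$. By the chain rule, the relative entropy of the shifted inputs with
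respect to the standard Gaussian law is at most
\[
   \tfrac12|h|^2/T^2+\tfrac12\bigl(|h|/T+C/\Lambda\bigr)^2\le0.01+o(1).
\]
Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Let $B=\{|\tV-V|>\sigma\}$. Let $\widehat V$ equal $V$ on $B$ and $\tV$ elsewhere, and
let $\nu\propto e^{-\widehat V}$. Then $e^{-2\sigma}\le d\nu/d\mu\le e^{2\sigma}$, so
$\|\nu-\mu\|_{\rm TV}\le0.03$. We first run the algorithm with $\widehat V$ in place of
$\tV$. Its kernel is $(I+P)/2$, where $P$ is the kernel without the factor $1/2$ in the
acceptance probability. By Proposition~\ref{prop:rev}, it is reversible with respect to
$\nu$.

Let $\Omega$ be the set of $x$ with $\PP(|\cE|>1/100\mid x)\le1/100$. By
Proposition~\ref{prop:energy}, $\nu(\Omega^c)\le200\,d^{-10}$. From a point of $\Omega$,
the kernel $P$ rejects with probability at most $0.01+(1-e^{-0.03})\le0.04$. By
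Proposition~\ref{prop:overlap},
\begin{equation}\label{eq:close}
   \|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le0.18
   \qquad\text{for }x,x'\in\Omega\text{ with }|x-x'|\le T/10 .
\end{equation}

Let $\nu(A)\le1/2$ and $J=\int_AP(x,A^c)\,\nu(dx)=\int_{A^c}P(x,A)\,\nu(dx)$. Define
\[
   A_1=\{x\in A\cap\Omega:P(x,A^c)<1/4\},\qquad
   A_2=\{x\in A^c\cap\Omega:P(x,A)<1/4\},
\]
and let $A_3$ be the rest of $\RR^d$. Markov's inequality gives
$\nu(A_3)\le8J+\nu(\Omega^c)$. By \eqref{eq:close}, the sets $A_1$ and $A_2$ are at
distance at least $T/10$. Either $\nu(A_3)\ge\nu(A)/2$, or else $\nu(A_1)\ge\nu(A)/2$ and
$\nu(A_2)\ge1/4$. In the second case we apply (T2) to $\mu$ and compare $\mu$ with $\nu$.
In both cases $\nu(A_3)\ge cT\nu(A)$. Since $T\ge1/d$, we obtain
\[
   8J\ge cT\bigl(\nu(A)-d^{-5}\bigr)
\]
for large $d$. The initial law is at most $3\nu$. By (T3), after
$n=\lceil C_1T^{-2}\rceil$ iterations the chain is within $0.03$ of $\nu$, provided that
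$C_1$ is large.

It remains to restore $\tV$. Every state of the chain just analysed has law at most
$3\nu\le4\mu$. By \eqref{eq:solver} and Proposition~\ref{prop:energy}, the probability
that the initial point or some proposal lies in $B$ is at most $Cnd^{-10}=o(1)$. Off this
event, the runs with $\tV$ and $\widehat V$ coincide. The output of
Algorithm~\ref{alg:main} is therefore within $0.06+o(1)\le1/10$ of $\mu$. The number of
calls is
\[
   nk\le C\Lambda^2g^2\bigl(2+(d/g^4)^{1/3}\bigr)
   \le(\log d)^C\bigl(g^2+(g^2d)^{1/3}\bigr),
\]
as claimed. \qed

\end{document}
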